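\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\FB}{\overline{\mathbb{F}}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy

\title{Two-Unicast Two-Hop Interference Network:\\ Jordan Forms and the Order of Symbol Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what a symbol extension of a given order can deliver in the $2\times2\times2$ interference channel over $\FF_p$, with $m$ inputs/outputs per node and with all links and both hops invertible. To every such channel, generic or not, we attach an explicit polygon $\Rc$ that depends only on the Jordan forms of two cross-ratio matrices. A linear code over $n$ time slots can only carry an integer point of $n\Rc$. If $p>4\kappa$, where $\kappa$ is the size of the largest Jordan block, every such point is carried by some code. In that case the splitting field of the channel is irrelevant, and the linear sum-capacity is attained at an order of at most $4m-1$, which is best possible. For every $p$, the polygon is the linear capacity region. We use the result to compare field extension with symbol extension.
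\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The $2\times2\times2$ interference channel (IC) is the smallest layered network in which relays can cancel interference between two flows. With generic Gaussian links it has $2$ degrees of freedom (DoF) \cite{Gou}, and the analogous statement holds for $K$ flows \cite{Shomorony}. Less is possible when the links are constant and the relays are linear. Issa, Fong and Avestimehr \cite{Issa} showed that the linear sum-DoF is then $4/3$ for generic real scalar links. With $m$ antennas they obtained $2m-2/3$ for generic links, by solving Sylvester equations for an $m\times m$ relay matrix in each time slot. Converses valid for all codes follow from a mismatch between the ranks of the two hops \cite{Rank,GCS}, but they reduce to the cut-set bound when all ranks are full.

Over a finite field one cannot discard the non-generic channels, because they occur with positive probability. Hong and Caire \cite{HC,HCJ} represented a channel over $\FF_{p^m}$ as a MIMO channel over $\FF_p$ (see also \cite{KJ}), and delivered $2m-1$ ground-field symbols per use when the cross-ratios of both hops have degree $m$. For MIMO channels over $\FF_p$ they assumed distinct eigenvalues, and coded over several time slots in order to work in a splitting field. They also observed that this assumption can fail for the diagonal matrices of a time-varying channel. Recently, Sun \cite{Sun} showed that a cross-ratio governs the capacity of a different problem, distributed linear computation. These works suggest the following question. Given arbitrary Jordan forms and a number $n$ of time slots, exactly which rate pairs do linear codes achieve?

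\textbf{Our Contribution:} We answer the question for all channels with invertible links and hops, provided that $p$ exceeds four times the size of the largest Jordan block. For diagonalizable cross-ratios this means $p\ge5$. The achievable pairs are the integer points of a dilated polygon, so a short block length costs nothing but rounding (Theorem~\ref{thm}). For smaller $p$ we obtain the same linear capacity region, but we determine the required order only up to a factor. The gap to the cut-set bound lies between $d/2$ and $2d/3$, where $d$ is the largest mismatch between the numbers of Jordan blocks of the two hops. We then evaluate the polygon for the three models of \cite{HC}. All results concern $\FF_p$-linear codes, and we make no claim about nonlinear ones.

Several ingredients come from elsewhere. The use of Sylvester equations, and the idea of sharing the residual interference between the two destinations, appear in \cite{Issa}. Our building block is a version of the relay map of \cite{Gou,HC}. Observable solutions of Sylvester equations are a standard tool in rational matrix interpolation \cite{BGR}. That a perturbation of rank $e$ changes the block counts by at most $e$ is classical \cite{Thompson,Behrndt}. Lemmas~\ref{lem:sub} and~\ref{lem:exist} are special cases of the theory of Hall polynomials \cite[Ch.~II]{Mac}, and we include direct proofs.

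%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Weyr Numbers over Ground Field}\label{sec:weyr}

In this section $\FF$ is a finite field or its algebraic closure $\FB$. A {\em module} is a finite-dimensional $\FF$-vector space with a linear operator, regarded as the action of the variable $z$. We write $(x)^+=\max\{x,0\}$.

\begin{definition}
A {\em site} is a pair $s=(\lambda,j)$ with $\lambda\in\FB$ and $j\ge1$. The {\em Weyr number} $w_s(M)$ of a module $M$ is the number of its Jordan blocks over $\FB$ that have eigenvalue $\lambda$ and size at least $j$. For a finite set $I$ of sites, let $P_I(z)=\prod_{(\lambda,j)\in I}(z-\lambda)$.\hfill$\lozenge$
\end{definition}

The Weyr numbers are non-increasing in $j$, sum to $\dim M$, and determine $M$ up to isomorphism.

\begin{lemma}\label{lem:sub}
Let $S\subseteq M$ be modules over $\FB$. Then $w_s(S)\le w_s(M)$ for all $s$, and for every finite set $I$ of sites,
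\begin{equation*}
\sum_{s\in I}\big(w_s(M)-w_s(S)\big)\le\dim\ker\big(P_I\mbox{ on }M/S\big).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
It suffices to treat one eigenvalue, so let $\varpi=z-\lambda$ be nilpotent. Then $w_{\lambda,j}(M)=\dim(\ker\varpi\cap\varpi^{j-1}M)$, which gives the first claim. Also, $w_{\lambda,j}(M)$ is the least number of generators of $\varpi^{j-1}M$. Hence, if $M/S$ is cyclic, each difference is $0$ or $1$, and the sum over $I$ is at most $\min\{|I|,\dim M/S\}$. This is the claimed bound. In general, pass from $S$ to $M$ by adding the cyclic summands of $M/S$ one at a time, and sum these bounds.
\end{IEEEproof}

\begin{lemma}\label{lem:exist}
Let $0\le\sigma_s\le w_s(M)$ be integers that are non-increasing in $j$ and equal at eigenvalues conjugate over $\FF$. Then $M$ has a submodule $S$ with $w_s(S)=\sigma_s$ such that, for each $\lambda$, the Weyr numbers of $M/S$ at $\lambda$ are the numbers $w_{\lambda,j}(M)-\sigma_{\lambda,j}$ in sorted order.
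\end{lemma}
\begin{IEEEproof}
For an irreducible $\pi$ we have $\FF[z]/(\pi^k)\cong K[\varpi]/(\varpi^k)$ with $K=\FF[z]/(\pi)$. It therefore suffices to construct one nilpotent $K$-linear operator $\varpi$ with Weyr numbers $w_j$ that has the required invariant subspace.

Put $b_j=w_j-\sigma_j$. At level $j$, take basis vectors $f_{j,i}$ $(i\le\sigma_j)$ and $g_{j,i}$ $(i\le b_j)$. Let $\varpi$ vanish on level $1$. For $j\ge2$ let $\varpi f_{j,i}=f_{j-1,i}$ and
\begin{equation*}
\varpi g_{j,i}=g_{j',i}+f_{j-1,\,\sigma_j+i-b_{j-1}}.
\end{equation*}
Here $j'<j$ is the largest index with $b_{j'}\ge i$, and the first term is omitted if there is none. The second term is present only if $i>b_{j-1}$. Its index is valid because $w_j\le w_{j-1}$.

The operator lowers the level, and its component from level $j$ to level $j-1$ is injective. So $\ker\varpi^j$ is the span of the first $j$ levels, and the Weyr numbers are $w_j$. The vectors $f_{j,i}$ span a submodule with Weyr numbers $\sigma_j$. The quotient has a Jordan chain of length $|\{j:b_j\ge i\}|$ for each $i$, as required.
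\end{IEEEproof}

A linear map $V:M\to\FF^e$ is {\em observable} if its kernel contains no non-zero submodule.

\begin{lemma}\label{lem:syl}
Let $M,M'$ be modules with operators $\Gamma,\Gamma'$, and let $V:M\to\FF^e$ be observable. Then every linear map $M\to M'$ has the form $\Gamma'X-X\Gamma-YV$.
\end{lemma}
\begin{IEEEproof}
If $Z:M'\to M$ is orthogonal to all such maps under the trace pairing, then $Z\Gamma'=\Gamma Z$ and $VZ=0$. So $\im Z$ is a submodule inside $\ker V$, and $Z=0$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two-Unicast Two-Hop MIMO IC over $\FF_p$}\label{sec:MIMO}

The two noiseless hops are
\begin{align*}
\yv_1&=\Qm_{11}\xv_1+\Qm_{12}\xv_2,&\yv_3&=\Qm_{33}\xv_3+\Qm_{34}\xv_4,\\
\yv_2&=\Qm_{21}\xv_1+\Qm_{22}\xv_2,&\yv_4&=\Qm_{43}\xv_3+\Qm_{44}\xv_4.
\end{align*}
For $i=1,2$, source $i$ sends $\xv_i$, relay $i$ receives $\yv_i$ and sends $\xv_{i+2}$, and destination $i$ receives $\yv_{i+2}$. The links $\Qm_{ij}\in\FF_p^{m\times m}$ are fixed, invertible and known everywhere, and the $2m\times2m$ matrix of each hop is invertible. Define the {\em cross-ratios}
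\begin{equation*}
\Qm=\Qm_{11}^{-1}\Qm_{12}\Qm_{22}^{-1}\Qm_{21},\quad
\Qm'=\Qm_{34}\Qm_{44}^{-1}\Qm_{43}\Qm_{33}^{-1}.
\end{equation*}
After invertible changes of basis at the nodes, the channel reads
\begin{align*}
\yv_1&=\xv_1+\Qm\xv_2,&\yv_3&=\xv_3+\xv_4,\\
\yv_2&=\xv_1+\xv_2,&\yv_4&=\Qm'\xv_3+\xv_4.
\end{align*}
Neither $0$ nor $1$ is an eigenvalue of $\Qm$ or $\Qm'$.

Over $n$ time slots the cross-ratios become $\Gamma=I_n\otimes\Qm$ and $\Gamma'=I_n\otimes\Qm'$, of size $N=nm$. If relays 1 and 2 apply $N\times N$ matrices $B$ and $A$, the map $G_{ij}$ from source $j$ to destination $i$ is
\begin{align}
G_{11}&=A+B,&G_{12}&=A+B\Gamma,\nonumber\\
G_{21}&=A+\Gamma'B,&G_{22}&=A+\Gamma'B\Gamma.\label{eq:G}
\end{align}

\begin{definition}
A {\em linear code of order $n$ carrying $(k_1,k_2)$} consists of relay matrices $A,B$, encoders $E_i\in\FF_p^{N\times k_i}$ and decoders $D_i\in\FF_p^{k_i\times N}$ with $D_iG_{ii}E_i=I$ and $D_iG_{ij}E_j=0$ for $j\ne i$. Its rates are $R_i=k_i/n$, in units of $\log p$. The {\em linear capacity region} is the closure of the set of these rate pairs.\hfill$\lozenge$
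\end{definition}

Let $w_s$ and $w'_s$ be the Weyr numbers of $\Qm$ and $\Qm'$, and let $\kappa$ be the size of the largest Jordan block of either matrix. Put
\begin{equation*}
c_s=\max\{w_s,w'_s\},\qquad d=\max_s|w_s-w'_s|.
\end{equation*}
Let $\Rc$ be the set of $(R_1,R_2)\in[0,m]^2$ whose {\em loss} $L=2m-R_1-R_2$ satisfies
\begin{equation}
L\ge\frac d2\quad\mbox{and}\quad\sum_s(c_s-L)^+\le\min\{R_1,R_2\}.\label{eq:region}
\end{equation}

\begin{theorem}\label{thm}
Consider any channel as above and any $n\ge1$.
\begin{enumerate}
\item[(a)] If a linear code of order $n$ carries $(k_1,k_2)$, then $(k_1,k_2)\in n\Rc$.
\item[(b)] If $p>4\kappa$, every integer point of $n\Rc$ is carried by a linear code of order $n$.
\item[(c)] For any $p$, if $p^r>4\kappa$ and $(k_1,k_2)$ is an integer point of $n\Rc$, then a linear code of order $rn$ carries $(rk_1,rk_2)$.
\end{enumerate}
In particular, $\Rc$ is the linear capacity region for every $p$.
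\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:design}--\ref{sec:scheme}.
\end{IEEEproof}

At most $2m$ of the numbers $c_s$ are non-zero. Let $C_t$ be the sum of the $t$ largest. The second condition in (\ref{eq:region}) is then equivalent to
\begin{equation}
tR_1+(t-1)R_2\le2tm-C_t,\qquad1\le t\le2m,\label{eq:faces}
\end{equation}
together with the same bounds with $R_1$ and $R_2$ exchanged. So $\Rc$ is a convex polygon.

\begin{corollary}\label{cor:sum}
The linear sum-capacity is
\begin{equation}
C=2m-\max\left\{\frac d2,\ \max_{1\le t\le2m}\frac{2(C_t-m)}{2t-1}\right\},\label{eq:sum}
\end{equation}
and $d/2\le2m-C\le2d/3$. If $p>4\kappa$, the best linear code of order $n$ carries exactly $\lfloor nC\rfloor$ symbols in total. The least order attaining $C$ is then the denominator of $C$, which is at most $4m-1$.
\end{corollary}
\begin{IEEEproof}
The polygon is symmetric, so we may set $R_1=R_2$ in (\ref{eq:faces}). This gives (\ref{eq:sum}) and the bound on the denominator.

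Put $\delta_s=|w_s-w'_s|$. Since $\sum_s(c_s-\delta_s/2)=m$, we have
\begin{equation*}
m-\sum_s(c_s-L)^+=\sum_s\big(\min\{c_s,L\}-\delta_s/2\big).
\end{equation*}
At $L=2d/3$ each term on the right is at least $\delta_s/6$. Also $\sum_s\delta_s\ge2d$, because the differences $w_s-w'_s$ sum to zero. So the right side is at least $d/3=L/2$, and the symmetric point with this loss lies in $\Rc$.

Finally, let $k=\lfloor nC\rfloor$. By (\ref{eq:faces}), $(k/2,k/2)\in n\Rc$. At this point $\sum_s(nc_s-nL)^+$ is an integer, hence at most $\lfloor k/2\rfloor$. Therefore $(\lceil k/2\rceil,\lfloor k/2\rfloor)\in n\Rc$, and Theorem~\ref{thm} applies.
\end{IEEEproof}

\begin{remark}
The cut-set bound $2m$ is attained by linear codes if and only if $\Qm$ and $\Qm'$ are similar. Equal eigenvalues are not enough. If $\Qm$ is a $2\times2$ Jordan block with eigenvalue $\lambda$ and $\Qm'=\lambda I$, the non-zero $c_s$ are $2$ and $1$, and $C=4-2/3$.\hfill$\lozenge$
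\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem 1: Relay designs}\label{sec:design}

We allow codes over any finite extension $\FF$ of $\FF_p$, or over $\FB$. Let $M$ and $M'$ be $\FF^N$ with the operators $\Gamma$ and $\Gamma'$. Until the end of Section~\ref{sec:MIMO}, the numbers $w_s,w'_s,c_s$ refer to these modules, so they absorb the factor $n$. Put $\ell_i=N-k_i$ and $\ell=\ell_1+\ell_2$. For $0\le k_i\le N$, the condition $(k_1,k_2)\in n\Rc$ becomes
\begin{align}
|w_s-w'_s|&\le2\ell\quad\mbox{for all }s,\label{eq:A}\\
\sum_s(c_s-\ell)^+&\le N-\ell_i\quad\mbox{for }i=1,2.\label{eq:B}
\end{align}

The next definition applies to any two modules, possibly of different dimensions, whose operators $\Gamma,\Gamma'$ have no eigenvalue $0$ or $1$.

\begin{definition}
Let $J$ be a finite set of coordinates, divided into groups $J_1,\ldots,J_4$. A {\em design} consists of linear maps $B:M\to M'$, $U:\FF^J\to M'$ and $V:M\to\FF^J$ with
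\begin{equation}
\Gamma'B-B\Gamma=UV.\label{eq:design}
\end{equation}
It is {\em observable} if $V$ is. Let $U_g$ and $V_g$ be the columns of $U$ and the rows of $V$ in $J_g$, and define
\begin{align*}
T_1&=\begin{bmatrix}B(I-\Gamma)-U_2V_2&U_1\\V_4&0\end{bmatrix},\\
T_2&=\begin{bmatrix}(\Gamma'-I)B\Gamma-U_1V_1&U_3\\V_2&0\end{bmatrix}.
\end{align*}
The design {\em serves destination $i$} if $T_i$ is invertible.\hfill$\lozenge$
\end{definition}

\begin{lemma}\label{lem:code}
A code carrying $(k_1,k_2)$ exists if and only if some design with $|J_1|=|J_4|=\ell_1$ and $|J_2|=|J_3|=\ell_2$ serves both destinations.
\end{lemma}
\begin{IEEEproof}
Given a design, use the following scheme.

\textbf{Encoding:} Source 1 transmits in $\ker V_4$ and source 2 transmits in $\ker V_2$.

\textbf{Relaying:} The relays apply $B$ and $A=-B\Gamma-U_1V_1-U_2V_2$. By (\ref{eq:G}) and (\ref{eq:design}),
\begin{equation}
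G_{12}=-U_1V_1-U_2V_2,\quad G_{21}=U_3V_3+U_4V_4.\label{eq:split}
\end{equation}

\textbf{Decoding:} Destination 1 works modulo $\im U_1$ and destination 2 works modulo $\im U_3$. By (\ref{eq:split}) this removes all interference. We have $G_{11}=G_{12}+B(I-\Gamma)$ and $G_{22}=G_{12}+(\Gamma'-I)B\Gamma$. Hence $T_1$ is invertible exactly when $U_1$ and $V_4$ have full rank and $G_{11}$ maps $\ker V_4$ bijectively onto $M'/\im U_1$. The same holds for $T_2$, with $U_3$, $V_2$ and $G_{22}$.

Conversely, take a code and put $\Pi=G_{11}E_1D_1$. The columns of $(I-\Pi)G_{12}$ lie in $\ker D_1$, and $\Pi G_{12}$ vanishes on $\im E_2$. So $G_{12}$ has the form (\ref{eq:split}), where $U_1$ is a basis of $\ker D_1$ and $\ker V_2=\im E_2$. Likewise $G_{21}$ has the form (\ref{eq:split}), where $U_3$ is a basis of $\ker D_2$ and $\ker V_4=\im E_1$. Subtracting gives (\ref{eq:design}), and $T_1,T_2$ are invertible by the criterion just stated.
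\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem 1: Converse}\label{sec:converse}

We work over $\FB$ and use two symmetries of (\ref{eq:G}). Transposing a code gives a code for $(\Gamma'^{\sf T},\Gamma^{\sf T})$. Replacing $B$ by $\Gamma'B\Gamma$ gives a code for $(\Gamma^{-1},\Gamma'^{-1})$ with the two users exchanged. It thus suffices to prove $w_s-w'_s\le2\ell$, and then (\ref{eq:B}) for $i=2$.

Take a design as in Lemma~\ref{lem:code}, and let $S$ be the largest submodule inside $\ker V$. On $S$ we have $\Gamma'B=B\Gamma$. If $x\in S$ and $Bx=0$, then $T_1(x,0)=0$, so $x=0$. Thus $S'=BS$ is a submodule isomorphic to $S$. Put $\sigma_s=w_s(S)$.

The design induces an observable design on $\bar M=M/S$ and $\bar M'=M'/S'$, whose operators we denote by $\bar\Gamma$ and $\bar\Gamma'$. It still serves destination 2, since $T_2$ maps $S$ onto $S'$. By observability, $V$ is injective on each eigenspace of $\bar\Gamma$. Lemma~\ref{lem:sub} now gives $w_s-\sigma_s\le2\ell$ and $\sigma_s\le w'_s$, which proves (\ref{eq:A}).

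\begin{lemma}\label{lem:key}
Let $P,P'$ be monic of the same degree $a\ge1$, with $P(0)P(1)\ne0$. Then
\begin{equation*}
\dim\ker P(\bar\Gamma)-\rank P'(\bar\Gamma')\le2\ell a-\ell_2.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
We work in the quotient design and drop the bars. Suppose that the inequality fails. Counting linear conditions, we find a non-zero $x\in\ker P(\Gamma)$ such that
\begin{gather*}
P'(\Gamma')Bx=0,\qquad V\Gamma^ix=0\quad(0\le i\le a-2),\\
\xi:=V\Gamma^{a-1}x\mbox{ is supported on }J_3.
\end{gather*}
The vectors $x,\ldots,\Gamma^{a-1}x$ span a submodule, so $\xi\ne0$ by observability. By (\ref{eq:design}), every polynomial $h$ of degree at most $a$ satisfies
\begin{equation}
Bh(\Gamma)x=h(\Gamma')Bx-h_aU\xi,\label{eq:commute}
\end{equation}
where $h_a$ is its coefficient of $z^a$. Taking $h=P$ gives $U\xi=P(\Gamma')Bx$.

If $P=P'$, then $U\xi=0$ and $T_2(0,\xi)=0$, a contradiction. Otherwise
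\begin{equation*}
h=\frac{P(1)P'-P'(1)P}{z-1}
\end{equation*}
is a non-zero polynomial of degree less than $a$. Put $y=\Gamma^{-1}h(\Gamma)x$. Since $P(0)\ne0$, the vector $y$ is a combination of $x,\ldots,\Gamma^{a-1}x$. Hence $Vy$ is a multiple of $\xi$, and $V_1y=0$, $V_2y=0$. By (\ref{eq:commute}),
\begin{equation*}
(\Gamma'-I)B\Gamma y=(\Gamma'-I)h(\Gamma')Bx=-P'(1)U\xi.
\end{equation*}
So $T_2(y,P'(1)\xi)=0$. But $y\ne0$, because $V\Gamma^{a-\deg h}y$ is a non-zero multiple of $\xi$. This is again a contradiction.
\end{IEEEproof}

Divide the sites with $c_s>\ell$ into the set $I$ where $w_s\ge w'_s$ and the remaining set $I'$. The left side of (\ref{eq:B}) equals
\begin{equation*}
\Sigma=\sum_{s\in I}(w_s-\ell)+\sum_{s\in I'}(w'_s-\ell).
\end{equation*}
If $|I|>|I'|$, we use $w'_s-\ell\le w_s+\ell$ on $I'$, and obtain $\Sigma\le N-\ell(|I|-|I'|)\le N-\ell_2$. The case $|I|<|I'|$ is symmetric, and the case of two empty sets is trivial. If $|I|=|I'|=a\ge1$, Lemma~\ref{lem:sub} gives
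\begin{align*}
\dim\ker P_I(\bar\Gamma)&\ge\sum_{s\in I}(w_s-\sigma_s),\\
\rank P_{I'}(\bar\Gamma')&\le N-\dim S-\sum_{s\in I'}(w'_s-\sigma_s).
\end{align*}
Since $\sum_{s\in I\cup I'}\sigma_s\le\dim S$, Lemma~\ref{lem:key} yields $\Sigma\le N-\ell_2$. This proves part (a).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem 1: Achievable scheme}\label{sec:scheme}

Assume (\ref{eq:A}) and (\ref{eq:B}), and let $\FF$ have $q=p^r>4\kappa$ elements. We construct a code over $\FF$. For $r=1$ this is part (b). In general it gives part (c), because a vector in $\FF^N$ can be sent as $r$ vectors in $\FF_p^N$, on each of which the channel acts in the same way. If $\ell=0$, then $M\cong M'$, and an isomorphism $B$ is a design that serves both destinations. So let $e=2\ell\ge2$, and fix a set $J$ of $e$ coordinates with the group sizes of Lemma~\ref{lem:code}.

\subsubsection{Building blocks}

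\begin{lemma}\label{lem:stack}
Let $M_0\subseteq M$ and $M'_0\subseteq M'$ be submodules. Take a design on $(M_0,M'_0)$ and an observable design on $(M/M_0,M'/M'_0)$, with disjoint sets of coordinates. There is a design on $(M,M')$, with the union of the coordinates, that serves every destination served by both. It is observable if the first design is.
\end{lemma}
\begin{IEEEproof}
Choose complements, so that $\Gamma$ and $\Gamma'$ are block upper triangular. Mark the two designs by superscripts $0$ and $1$, and put
\begin{equation*}
B=\begin{bmatrix}B^0&X\\0&B^1\end{bmatrix},\ 
U=\begin{bmatrix}U^0&Y\\0&U^1\end{bmatrix},\ 
V=\begin{bmatrix}V^0&0\\0&V^1\end{bmatrix}.
\end{equation*}
Only the upper right block of (\ref{eq:design}) remains to be satisfied, and Lemma~\ref{lem:syl} provides $X$ and $Y$. After reordering, $T_i$ is block triangular with diagonal blocks $T_i^0$ and $T_i^1$. A submodule inside $\ker V$ has zero image in $M/M_0$, so it lies in $\ker V^0\subseteq M_0$.
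\end{IEEEproof}

Let $P,P'$ be monic polynomials with no root at $0$ or $1$. Identify $\FF[z]/(P)$ with the polynomials of degree less than $a=\deg P$. The {\em elementary design} on $\FF[z]/(P)$ and $\FF[z]/(P')$ has a single coordinate, with
\begin{equation*}
Bx=x\bmod P',\qquad U=P\bmod P',
\end{equation*}
and with $Vx$ the coefficient of $z^{a-1}$ in $x$ (zero if $a=0$). It is observable, and (\ref{eq:design}) holds because $\Gamma x=zx-(Vx)P$.

\begin{lemma}\label{lem:elem}
The elementary design serves destination $i$ if $\deg P-\deg P'$ has the value shown below for the group of its coordinate.
\begin{equation*}
\begin{array}{c|rrrr}
&J_1&J_2&J_3&J_4\\\hline
i=1&-1&0&0&1\\
i=2&0&1&-1&0
\end{array}
\end{equation*}
\end{lemma}
\begin{IEEEproof}
In all cases $T_i$ is square. If the degrees are equal, $B$ is bijective. Then $T_1$ equals $(I-\Gamma')B$ for $J_2$ and $B(I-\Gamma)$ for $J_3$, while $T_2$ equals $\Gamma'B(\Gamma-I)$ for $J_1$ and $(\Gamma'-I)B\Gamma$ for $J_4$. All four are invertible.

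If $\deg P'=a-1$, a kernel vector $x$ has $Vx=0$, so $\deg x<\deg P'$. Moreover $P'$ divides $(1-z)x$ for $i=1$, and $(z-1)zx$ for $i=2$. Hence $x=0$.

If $\deg P'=a+1$, a kernel vector $(x,\xi)$ gives the polynomial identity $(I-\Gamma)x+\xi P=0$ for $i=1$, and $(z-1)(\Gamma x)+\xi P=0$ for $i=2$. The coefficient of $z^a$ in the first case, and evaluation at $z=1$ in the second, give $\xi=0$. Then $x=0$.
\end{IEEEproof}

\subsubsection{Removing a common part}

Define
\begin{equation*}
\sigma_s=\left\lceil\tfrac12(w_s+w'_s-e)^+\right\rceil,\quad
b_s=w_s-\sigma_s,\quad b'_s=w'_s-\sigma_s.
\end{equation*}
By (\ref{eq:A}), $b_s,b'_s\ge0$. Also $b_s+b'_s\le e$, and $b_s+b'_s\ge e-1$ whenever $\sigma_s>0$. The numbers $\sigma_s$ satisfy the hypotheses of Lemma~\ref{lem:exist} for both modules. We obtain isomorphic submodules $S\subseteq M$ and $S'\subseteq M'$ over $\FF$. At each eigenvalue, the Weyr numbers of $\bar M=M/S$ and $\bar M'=M'/S'$ are the sorted $b_s$ and the sorted $b'_s$.

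An isomorphism $S\to S'$ is a design with no coordinates that serves both destinations. By Lemma~\ref{lem:stack}, it remains to find an observable design on $(\bar M,\bar M')$, over $\FF$, that serves both. From now on $\Gamma$ and $\Gamma'$ denote the operators of these quotients.

\subsubsection{Serving one destination}

\begin{lemma}\label{lem:one}
For each $i\in\{1,2\}$ there is an observable design on $(\bar M,\bar M')$ over $\FB$ that serves destination $i$.
\end{lemma}
\begin{IEEEproof}
Let $s$ range over the $\nu$ sites with $c_s>0$. For integers $0\le t\le e$ put
\begin{equation*}
\varphi(t)=\sum_s\big(\min\{b_s,t\}+\min\{e-b'_s,t\}-t\big).
\end{equation*}
This function is concave and integer-valued, and $\varphi(0)=\varphi(e)=0$. At $t=\ell$ the term of site $s$ is $b_s-(\max\{b_s,b'_s\}-\ell)^+$. This equals $w_s-(c_s-\ell)^+$, because $\max\{b_s,b'_s\}\ge\ell$ whenever $\sigma_s>0$. So $\varphi(\ell)\ge\ell_i$ by (\ref{eq:B}). It follows that
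\begin{equation}
\varphi(t)\ge\min\{t,e-t,\ell_i\}.\label{eq:phi}
\end{equation}
Indeed, $\varphi(t)\ge t$ if the increment before $t$ is positive, $\varphi(t)\ge e-t$ if the increment after $t$ is negative, and at any other interior point $\varphi$ is maximal.

For $j\in J$, let $\mu_j$ be the entry of Lemma~\ref{lem:elem} for destination $i$ and the group of $j$. The sum of the $t$ largest $\mu_j$ is the right side of (\ref{eq:phi}).

The Gale--Ryser theorem \cite{Gale,Ryser} concerns zero-one matrices with $e$ columns, prescribed row sums $0\le\rho_k\le e$, and prescribed non-negative column sums with the same total. Such a matrix exists if, for each $t$, the $t$ largest column sums add to at most $\sum_k\min\{\rho_k,t\}$. By (\ref{eq:phi}), it applies to the $2\nu$ row sums $b_s$ and $e-b'_s$ and the column sums $\nu+\mu_j$. Complementing the second set of rows gives $\epsilon_{sj},\epsilon'_{sj}\in\{0,1\}$ with
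\begin{equation*}
\sum_j\epsilon_{sj}=b_s,\quad\sum_j\epsilon'_{sj}=b'_s,\quad\sum_s(\epsilon_{sj}-\epsilon'_{sj})=\mu_j.
\end{equation*}
Write $\lambda_s$ for the eigenvalue of $s$. Put $P_j=\prod_s(z-\lambda_s)^{\epsilon_{sj}}$, and define $P'_j$ likewise. Then $\deg P_j-\deg P'_j=\mu_j$.

Fix $j$. At each eigenvalue, sort the sites by decreasing $b_s$, and among ties list those with $\epsilon_{sj}=0$ first. Then $b_s-\epsilon_{sj}$ is also non-increasing. Lemma~\ref{lem:exist} gives a submodule of $\bar M$ with these Weyr numbers. The quotient has all Weyr numbers at most $1$, so it is $\FB[z]/(P_j)$. Repeating this step filters $\bar M$ with quotients $\FB[z]/(P_j)$, $j\in J$. We filter $\bar M'$ in the same way, in the same order of $j$. Now combine the elementary designs of the pairs $(P_j,P'_j)$ by Lemmas~\ref{lem:stack} and~\ref{lem:elem}.
\end{IEEEproof}

\subsubsection{Serving both destinations over the ground field}

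We place the two designs of Lemma~\ref{lem:one} in one polynomial family of small degree. Write $u_j$ and $v_j$ for the columns of $U$ and the rows of $V$.

Since $b_s\le e$, we can write $\bar M=\bigoplus_{j\in J}\FF[z]/(p_j)$, where the $p_j$ are the invariant factors, padded with ones. Let $V^\circ$ read the top coefficient of each summand. It is observable. The designs with $V=V^\circ$ correspond to arbitrary vectors $y_j\in\bar M'$, $j\in J$. Namely, $B$ sends $z^k$ in summand $j$ to $\Gamma'^ky_j$ for $k<\deg p_j$, and $u_j=p_j(\Gamma')y_j$.

For a polynomial $h$ put $h^{[1]}(x,y)=(h(x)-h(y))/(x-y)$. We let it act on maps $\bar M\to\bar M'$, with $x$ acting as $\Gamma'$ on the left and $y$ as $\Gamma$ on the right. For distinct $i,j\in J$, the {\em move} $(i,j,h)$ replaces
\begin{gather}
v_i\mbox{ by }v_i+v_jh(\Gamma),\qquad u_j\mbox{ by }u_j-h(\Gamma')u_i,\nonumber\\
B\mbox{ by }B-h^{[1]}(u_iv_j).\label{eq:move}
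\end{gather}
It changes both sides of (\ref{eq:design}) by $u_iv_jh(\Gamma)-h(\Gamma')u_iv_j$. It preserves observability, and the move $(i,j,-h)$ undoes it.

{\em Every observable design over $\FB$ is reached by moves from a design with $V=V^\circ$, up to an automorphism of $\bar M$.} To see this, note that observability means that the rows $v_j$ generate the dual module of $\bar M$. Their relations form a submodule of $\FB[z]^J$. By the Smith normal form, a product of elementary matrices carries this submodule to $\bigoplus_jp_j\FB[z]$, which is the module of relations of $V^\circ$. Moves realize all elementary matrices. After these moves $V=V^\circ\alpha$ for an automorphism $\alpha$ of $\bar M$, as claimed. Composing $B$ and $V$ with $\alpha^{-1}$ commutes with moves, and does not affect the invertibility of $T_1$ or $T_2$.

Concatenate the two sequences of index pairs $(i,j)$ needed for the designs of Lemma~\ref{lem:one}. Regard the vectors $y_j$ and the polynomials $h$ of all moves as parameters. As $h=0$ does nothing, neither $\det T_1$ nor $\det T_2$ vanishes identically on this family. Parameters over $\FF$ give an observable design over $\FF$, and we must choose them so that both determinants are non-zero.

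The product rule $(fg)^{[1]}=f(x)g^{[1]}+f^{[1]}g(y)$ shows that
\begin{equation}
h^{[1]}(uv)=0\quad\mbox{if }f^2\mid h,\ f(\Gamma')u=0,\ vf(\Gamma)=0.\label{eq:vanish}
\end{equation}
Let $\chi\in\FF[z]$ be a non-zero polynomial that annihilates $\bar M$ and $\bar M'$. By (\ref{eq:vanish}), a move depends only on $h$ modulo $\chi^2$. So every parameter lies in $\bar M'$ or in $\FF[z]/(\chi^2)$.

For an irreducible $\pi$ of degree $k$, the $\pi$-primary parts of these spaces are vector spaces over $K=\FF[z]/(\pi)$, as in Lemma~\ref{lem:exist}. Choose $K$-bases. Over $\FB$, each basis vector splits into $k$ components, one for each root of $\pi$, and these components form an $\FB$-basis. We use it to define coordinates on the parameter space. The points over $\FF$ are those at which each set of $k$ coordinates has the form $(\tau,\tau^q,\ldots,\tau^{q^{k-1}})$ with $\tau\in K$.

\begin{lemma}\label{lem:degree}
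Both $\det T_1$ and $\det T_2$ have degree at most $2\kappa$ in each coordinate.
\end{lemma}
\begin{IEEEproof}
Vary one coordinate $t$, attached to a root $\lambda$, and fix the others. We choose a submodule $\mathcal U$ of $\bar M'$ and a submodule $\mathcal V$ of the dual of $\bar M$.
\begin{itemize}
\item If $t$ is a coordinate of some $y_j$, let $\mathcal U$ be generated by its basis vector, and let $\mathcal V=0$.
\item If $t$ belongs to a move $(i,j,h)$, let $\mathcal U$ and $\mathcal V$ be generated by the $\lambda$-primary components of $u_i$ and $v_j$ just before that move.
\end{itemize}
Both submodules are cyclic with the single eigenvalue $\lambda$, so they have dimension at most $\kappa$. Extend bases of $\mathcal U$ and $\mathcal V$ to bases of the whole spaces, and call the corresponding rows and columns {\em special}.

Consider the following property of a matrix: the degree in $t$ of each entry is at most the number of special rows and columns that contain it. The matrices $B,U,V$ have this property right after the step at which $t$ enters. For $y_j$ this is clear. For a move it follows from (\ref{eq:move}) and (\ref{eq:vanish}), because the basis vector multiplying $t$ is divisible by every primary factor of $\chi^2$ other than that of $\lambda$.

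As $\mathcal U$ and $\mathcal V$ are submodules, the property is preserved under multiplication by $\Gamma'$ on the left and by $\Gamma$ on the right. It is also preserved by sums, and by products of a column of $U$ with a row of $V$. Hence it survives all later moves, and it holds for $T_1$ and $T_2$. Expanding the determinants proves the lemma.
\end{IEEEproof}

Thus $\det T_1\det T_2$ is a non-zero polynomial of degree at most $4\kappa\le q-1$ in each coordinate. Substitute $(\tau,\tau^q,\ldots,\tau^{q^{k-1}})$ for each set of coordinates. Base-$q$ expansions are unique, so distinct monomials remain distinct. The result is a non-zero polynomial whose degree in each $\tau$ is less than $q^k=|K|$. It therefore takes a non-zero value at some point with every $\tau$ in its field $K$. This point is the required design over $\FF$, and Theorem~\ref{thm} is proved.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
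\section{Field Extension and Symbol Extension}\label{sec:models}

We now evaluate (\ref{eq:sum}) for the three models of \cite{HC}. In each of them $\kappa=1$, so for $p\ge5$ the best linear code of order $n$ carries $\lfloor nC\rfloor$ symbols.

Consider first a scalar channel over $\FF_{p^m}$ with cross-ratios $\gamma,\gamma'\notin\{0,1\}$. Then $\Qm$ and $\Qm'$ are the matrices of multiplication by $\gamma$ and $\gamma'$ over $\FF_p$.

\begin{corollary}\label{cor:field}
Let $r\le r'$ be the degrees of $\gamma$ and $\gamma'$ over $\FF_p$, in either order. The $\FF_p$-linear sum-capacity is
\begin{equation*}
C=\begin{cases}
2m,&\gamma,\gamma'\mbox{ conjugate},\\
2m-\frac{2m}{4r-1},&r=r',\ \gamma,\gamma'\mbox{ not conjugate},\\
2m-\frac{m}{2r},&r<r'.
\end{cases}
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Multiplication by an element of degree $r$ is diagonalizable, and its eigenvalues are the $r$ conjugates, each with multiplicity $m/r$. In the conjugate case $d=0$. Otherwise $d=m/r$, and the non-zero $c_s$ are $r$ copies of $m/r$ and $r'$ copies of $m/r'$. The inner maximum in (\ref{eq:sum}) is attained at $t=r+r'$ and equals $2m/(2r+2r'-1)$. This exceeds $d/2$ exactly when $r=r'$.
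\end{IEEEproof}

Suppose that $r=r'=m$, as in \cite[Theorem~1]{HC}, and that $\gamma,\gamma'$ are not conjugate. Then $\lfloor C\rfloor=2m-1$, so the scheme of \cite{HC} is optimal among linear codes of order one. The denominator of $C$ is $4m-1$, so the bound on the order in Corollary~\ref{cor:sum} is sharp.

Next, consider $m$ time slots of a time-varying scalar channel over $\FF_p$, known in advance, with cross-ratios in $\FF_p\setminus\{0,1\}$. Here $\Qm$ and $\Qm'$ are diagonal. Let $w_\lambda$ and $w'_\lambda$ count the slots in which the first and the second hop have cross-ratio $\lambda$, so that $d=\max_\lambda|w_\lambda-w'_\lambda|$.

\begin{corollary}\label{cor:time}
Let $p\ge5$, and suppose that $w_\lambda+w'_\lambda\ge d$ for all $\lambda\in\FF_p\setminus\{0,1\}$. Then the best linear code on the $m$ slots carries exactly $2m-\lceil d/2\rceil$ symbols.
\end{corollary}
\begin{IEEEproof}
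The $p-2$ differences $w_\lambda-w'_\lambda$ sum to zero, and $p-2$ is odd. So one of the two signs occurs at most $(p-3)/2$ times, and $\sum_\lambda|w_\lambda-w'_\lambda|\le(p-3)d$. Since $c_\lambda\ge d/2$,
\begin{equation*}
\sum_\lambda\Big(c_\lambda-\frac d2\Big)^+\le m+\frac{(p-3)d}{2}-\frac{(p-2)d}{2}=m-\frac d2.
\end{equation*}
Hence the symmetric point with $L=d/2$ lies in $\Rc$, and $C=2m-d/2$. Apply Corollary~\ref{cor:sum} with $n=1$.
\end{IEEEproof}

\begin{remark}
Fix $p\ge5$, let the cross-ratios be independent and uniform, and let $m\to\infty$. By the central limit theorem, $d/\sqrt m$ converges in distribution to an almost surely positive limit, and the hypothesis of Corollary~\ref{cor:time} holds with probability tending to one. Linear codes on an $m$-symbol extension therefore lose on the order of $\sqrt m$ symbols. On a degree-$m$ field extension they lose at most one symbol, with probability tending to one. This quantifies the difference between the two models noted in \cite[Remark~1]{HC}. Both reach the normalized sum-rate $2$, and they differ in the second-order term.\hfill$\lozenge$
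\end{remark}

\begin{remark}
Finally, let $\Qm$ and $\Qm'$ each have $m$ distinct eigenvalues in $\FB$, as in \cite[Section~IV]{HC}. All non-zero $c_s$ equal $1$. By (\ref{eq:sum}), $C=2m$ if the characteristic polynomials are equal, $C=2m-1/2$ if they are different but share a root, and $C=2m-2m/(4m-1)$ if they are coprime. For $p\ge5$ the least optimal orders are $1$, $2$ and $4m-1$, respectively. The degree of the splitting field does not enter. In particular $(m,m-1)\in\Rc$, so for these $p$ the rate pair of \cite{HC} needs no symbol extension at all.\hfill$\lozenge$
\end{remark}

\end{document}
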